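# Constrained Submodular Maximization via a Solver That Is Optimal for Every Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for constrained submodular maximization start by approximately solving the multilinear relaxation. The best ratio that can be guaranteed simultaneously for all down-closed polytopes was recently characterized. However, this ratio does not describe what is possible for a given constraint, and without down-closedness no uniform guarantee exists at all.

We associate a number $\gamma(P)$ with each polytope $P$, down-closed or not. For every fixed $\varepsilon>0$, we give a single polynomial time algorithm that attains the ratio $\gamma(P)-\varepsilon$ for every solvable $P$ and every non-negative submodular objective. Attaining $\gamma(P)+\varepsilon$ on the refinements of $P$ requires exponentially many value queries. Hence, the same algorithm is optimal for every class of solvable polytopes closed under refinement. After rounding, it is also optimal over the bases, or the independent sets, of every class of matroids closed under direct sums.

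## 1 Introduction

Submodular objectives model diminishing returns, and they appear in cut, covering, allocation and data selection problems. The constraints of these problems vary widely, so methods that do not depend on the particular constraint are especially valuable.

The most successful such method solves a continuous relaxation and then rounds its solution. For matroid constraints, including base constraints, the rounding loses nothing [CCPV11, V13]. The approximation ratio is then determined entirely by the solver used for the relaxation.

### 1.1 Solvers for the Multilinear Relaxation

Let $f\colon 2^N\to\mathbb R_{\ge0}$ be a submodular function given by a value oracle, and let $n=|N|$. The *multilinear extension* of $f$ is $F(x)=\mathbb E[f(R(x))]$, where $R(x)$ contains each element $u$ independently with probability $x_u$. The multilinear relaxation asks to maximize $F$ over a polytope $P\subseteq[0,1]^N$. We assume $P$ is *solvable*, meaning that linear functions can be optimized over it.

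For down-closed polytopes, the ratio was raised from $0.325$ [CVZ14] to $1/e$ [FNS11] and $0.372$ [EN16]. Buchbinder and Feldman obtained $0.385$ by letting a local optimum guide a second algorithm [BF16], and later reached $0.401$ [BF24]. First-order comparison inequalities then gave $4/9$ [AL26] and $2\sqrt3-3$ [AD26]. Meanwhile, the hardness bound fell from $0.478$ [GV11] to about $0.4704$ [FK26, AL26]. Finally, Chen, Gao, Lin, Sun and Zhang [CGLSZ] identified, through a variational formula, the optimal ratio $\chi$ for the class of all down-closed bodies.

The constant $\chi$ describes only the hardest down-closed polytopes. The cube has the optimal ratio $1/2$ [FMV11, BFNS12], whereas matroid base polytopes admit no constant ratio in general [V13]. Other classes have been studied one parameter at a time [BFNS14, MF23, AL26]. For example, for bases of matroids having two disjoint bases, the bounds of [V13, GV11] are $1/4$ and $0.394$.

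Vondrák's symmetry gap theorem [V13] is a general method for proving hardness for such classes. We ask whether it has an equally general algorithmic counterpart.

### 1.2 Our Contribution

Following [CGLSZ], we use a first-order version of symmetry. For $q\in(0,1)^N$, a *$q$-test* is a non-negative $C^2$ function $J(x^+,x^-)$ on $[0,1]^N\times[0,1]^N$ such that all its second derivatives are non-positive, $J(\mathbf 1,\mathbf 0)>0$, and
$$(1-q_u)\,\partial_{x_u^+}J(w,w)=q_u\,\partial_{x_u^-}J(w,w)\qquad\text{for all }u\in N,\ w\in[0,1]^N. \tag{1}$$
Intuitively, each element $u$ is replaced by a block of copies, of which a hidden $q_u$ fraction is marked. The variables $x_u^+$ and $x_u^-$ are the selected fractions of the marked and unmarked copies. Condition (1) says that the two kinds of copies look alike as long as they are treated alike. We define
$$\gamma(P)=\inf_{q\in P\cap(0,1)^N}\ \ \inf_{J\text{ a }q\text{-test}}\ \frac{\max_{y\in P}J(y,y)}{J(\mathbf 1,\mathbf 0)}.$$

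Throughout, polytopes are rational, and every coordinate is assumed to take both the values $0$ and $1$ on $P$. For down-closed polytopes this is the usual assumption that singletons are feasible. For polytopes with $0/1$ vertices it holds after deleting the constant coordinates.

**Theorem 1.1.** *For every constant $\varepsilon>0$ there is a randomized polynomial time algorithm with the following guarantee. Given a non-negative submodular function $f$ and a solvable polytope $P\subseteq[0,1]^N$, it outputs $x\in P$ such that, with high probability,*
$$F(x)\ge(\gamma(P)-\varepsilon)\cdot\max_{y\in P}F(y).$$

The *refinement* $P^{(m)}$ consists of the vectors of $[0,1]^{N\times[m]}$ whose $n$ block averages form a point of $P$ [V13]. It contains the Cartesian power $P^m$.

**Theorem 1.2.** *For every $P$ and $\varepsilon>0$ there is $c>0$ such that the following holds for infinitely many $m$. For every randomized algorithm that makes at most $e^{cm}$ value queries and outputs $x\in P^{(m)}$, there are a non-negative submodular function $f$ and a set $O$ with $\mathbf 1_O\in P^{(m)}$ such that $\mathbb E[F(x)]<(\gamma(P)+\varepsilon)f(O)$. If $P$ has $0/1$ vertices, one may take $\mathbf 1_O\in P^m$.*

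Together with lossless rounding [V13], these theorems give the following.

**Corollary 1.3.** *Let $\mathcal C$ be a class of solvable polytopes closed under refinement, or a class of solvable $0/1$-polytopes closed under Cartesian powers. Then $\inf_{P\in\mathcal C}\gamma(P)$ is the approximation threshold of the multilinear relaxation on $\mathcal C$. Every smaller ratio is attained by the algorithm of Theorem 1.1, and every larger ratio requires exponentially many queries. The same holds for maximizing $f$ over the bases, or the independent sets, of any class of matroids closed under direct sums.*

Examples include bases of matroids with a given base packing number, spanning trees of $k$-edge-connected graphs, and cardinality constraints of any fixed density, with or without equality. The algorithm is never told the class. In this respect the result resembles Raghavendra's theorem for constraint satisfaction [R08, RS09], although our hardness is unconditional. We do not obtain a closed form for $\gamma(P)$, and the algorithm uses an enormous table that depends only on $\varepsilon$.

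**Technique.** The solver of [CGLSZ] holds a point $q\in P$ and chooses among points below $q$, which are feasible whatever the down-closed polytope is. To attain $\gamma(P)$ we must use the entire polytope. The minimax theorem supplies a distribution on $P$ that is good against all $q$-tests. However, this distribution is a high-dimensional object defined by a non-convex problem.

Our main step is to compress it. A regularity lemma replaces its coordinates by a constant number of types, each represented by averages of actual coordinates. Averaging *coordinates* preserves the guarantee against tests, while averaging *sample points* preserves membership in $P$. The lemma makes these two operations nearly agree. The algorithm can therefore enumerate a constant number of templates and fit each of them into $P$ by linear programming. A local optimum guides the fitting by telling us the cost of an error in each coordinate.

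Several ideas come from earlier work. Using a local optimum as a guide is due to [BF16]. Combining a comparison inequality with online gradient ascent is due to [AL26, AD26]. From [CGLSZ] we take Condition (1), its duality with comparison inequalities, and the idea of scaling small coordinates jointly while discarding an intermediate range. Theorem 1.2 is a direct adaptation of [V13, CGLSZ]. The new result is Theorem 1.1.

## 2 Preliminaries

Vector inequalities, the operations $\vee$ and $\wedge$, the product $\circ$ and the positive part $[\cdot]_+$ are all coordinate-wise. We write $|x|$ for the $\ell_1$ norm of $x$, and $\mathrm{OPT}$ for $\max_PF$.

A continuous function on a box is *DR* if it is submodular and concave in each coordinate. For $C^2$ functions this means that all second derivatives are non-positive, so $F$ is DR. We use the following standard facts.

- A DR function $G$ is concave along non-negative directions, and $G(x+\Delta)-G(x)$ is non-increasing in $x$ for every $\Delta\ge0$.
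- The DR property is preserved by averaging, and by affine substitutions with non-negative coefficients.
- Minimizing a submodular function of $(x,x')$ over $x'$, with $(x,x')$ restricted to a sublattice, gives a submodular function of $x$ [T78].

**Lemma 2.1.** *Let $G$ be a non-negative DR function on a box $[\mathbf 0,b]$, and let $\alpha,\alpha'\in[0,1]$.*

1. *If $(1-\alpha)x\le x'\le(1-\alpha')x+\alpha'b$, then $G(x')\ge(1-\alpha)(1-\alpha')G(x)$.*
2. *If $G$ is differentiable, then $\langle[\nabla G(x)]_+,x\rangle\le G(x)$ and $\langle[-\nabla G(x)]_+,b-x\rangle\le G(x)$.*

*Proof.* For the first part, move from $x$ down to $x\wedge x'$ and then up to $x'$. These moves cover at most an $\alpha$ fraction and an $\alpha'$ fraction, respectively, of segments within the box on which $G$ is concave and non-negative. For the second part, move the coordinates with a positive derivative to $0$, or those with a negative derivative to $b$, and use the same two properties. ∎

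The polytope $P$ contains a point with all coordinates in $[\frac1{2n},1-\frac1{2n}]$, obtained by averaging $2n$ of its points. Lemma 2.1 thus gives $\mathrm{OPT}\ge\max_Sf(S)/(4n^2)$. Also, $f(\varnothing)+\sum_uf(\{u\})$ approximates $\max_Sf(S)$ within a factor of $n+1$. Hence, polynomially many samples estimate $F$ and its derivatives within $\mathrm{OPT}/\mathrm{poly}(n)$, with failure probability $2^{-\mathrm{poly}(n)}$. We condition throughout on the success of all estimates.

As usual, the vertices of a solvable polytope have polynomial encoding length. By [GLS88], one can solve in polynomial time linear programs in which some blocks of variables are constrained to lie in $P$. One can also minimize submodular set functions in polynomial time.

## 3 Main Algorithm

In this section we prove Theorem 1.1 using one component whose analysis is deferred to Section 4. We assume $\varepsilon$ is a small rational number. It suffices to obtain the ratio $\gamma(P)-O(\varepsilon)$. The first lemma lets us stay away from one side of the cube.

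**Lemma 3.1.** *We have $\gamma(\mathbf 1-P)=\gamma(P)$. If neither $P$ nor $\mathbf 1-P$ contains a point with all coordinates at most $1-\varepsilon$, then $\gamma(P)\le2\varepsilon$.*

*Proof.* If $J$ is a $q$-test, then $J(\mathbf 1-x^-,\mathbf 1-x^+)$ is a $(\mathbf 1-q)$-test. This proves the first claim.

Let $a=\max_{y\in P}\min_uy_u$ and $b=\max_{y\in P}\min_u(1-y_u)$. Under the hypothesis, both lie in $(0,\varepsilon)$. By duality, there are probability vectors $\pi,\pi'$ with $\langle\pi,y\rangle\le a$ and $\langle\pi',\mathbf 1-y\rangle\le b$ for all $y\in P$.

Let $q$ be the midpoint of the two maximizers, and let $\theta$ be uniform in $[0,1]$. Set $X_u=x_u^+$ if $\theta\le q_u$, and $X_u=x_u^-$ otherwise. Set $X_u'=x_u^-$ if $\theta\le1-q_u$, and $X'_u=x_u^+$ otherwise. Then $J=\mathbb E[\langle\pi,X\rangle\langle\pi',\mathbf 1-X'\rangle]$ is a $q$-test. It satisfies $J(\mathbf 1,\mathbf 0)\ge\min\{a,b\}/2$, and $J(y,y)\le ab$ on $P$. ∎

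Replacing $f(S)$ by $f(N\setminus S)$ and $P$ by $\mathbf 1-P$ if necessary, we may therefore assume that we have a point $c\in P$ with $0<c_u\le1-\varepsilon/2$ for all $u$. Let $\beta=\varepsilon^2/4$. Our first component is a local search that produces a guiding vector $g$.

**Lemma 3.2.** *One can find in polynomial time a point $z\in P$, a vector $g\ge0$ and a number $V$ with $\mathrm{OPT}/4\le V\le O(\varepsilon^{-2})\cdot\mathrm{OPT}$ such that the multilinear function $\Phi(x)=F(\varepsilon z+(1-\varepsilon)x)/V$ is non-negative and DR on $[0,1+\beta]^N$, and*
$$\nabla\Phi\le g\ \text{ on this box},\qquad \Phi(\mathbf 0)+\langle g,y\rangle\le1\ \text{ for all }y\in P. \tag{2}$$

*Proof.* Run fractional local search [CVZ14] on $z\mapsto F(\varepsilon z)$ over $P'=(P+c)/2$, to obtain $z\in P'$ with $\langle\nabla F(\varepsilon z),y'-z\rangle\le\mathrm{OPT}$ for all $y'\in P'$. This takes polynomial time: the second derivatives of $F$ are bounded by $2\max_S f(S)$, so whenever the gap exceeds $\mathrm{OPT}/\mathrm{poly}(n)$, a short step towards the best $y'$ gains $\mathrm{OPT}/\mathrm{poly}(n)$.

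All coordinates of $z$ are at most $1-\varepsilon/4$. Hence, $\varepsilon z+(1-\varepsilon)x\in[0,1]^N$ for $x\in[0,1+\beta]^N$, and Lemma 2.1 gives $F(\varepsilon z)\le4F(z)/\varepsilon$. Write $v=\nabla F(\varepsilon z)$. For $y\in P$ and $y'=(y+c)/2$, the same lemma gives
$$\tfrac12\langle[v]_+,y\rangle\le\langle v,y'\rangle+|[-v]_+|\le\mathrm{OPT}+\frac{F(\varepsilon z)}{\varepsilon}+\frac{F(\varepsilon z)}{1-\varepsilon}=O(\varepsilon^{-2})\cdot\mathrm{OPT}.$$
Let $g'$ be an accurate upper estimate of $[v]_+$, let $V$ be an accurate upper estimate of $F(\varepsilon z)+\max_{y\in P}\langle g',y\rangle$, and let $g=g'/V$. Then (2) holds. It implies $\Phi\le1$ on $P$, so $V\ge(1-\varepsilon)^2\mathrm{OPT}$ by Lemma 2.1. ∎

The second component is the main technical part of the paper. Given $q$, it finds either a good solution or a direction that leads from $q$ towards the optimum.

**Theorem 3.3.** *For all constants $\beta,\zeta>0$ there is a polynomial time algorithm with the following guarantee. Given $\Phi$ and $g$ as in Lemma 3.2, and $q\in P$ with $0<q_u\le1-\beta$ for all $u$, it outputs $y\in P$ and a vector $v$ of polynomially bounded norm such that*
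$$\gamma(P)\,\Phi(o)\le\Phi(y)+\langle v,o-q\rangle+\zeta\qquad\text{for all }o\in P.$$

> **Algorithm 1: Main Algorithm**
> 1. Compute $z$, $g$ and $\Phi$ using Lemma 3.2. Let $Q=(1-\varepsilon)P+\varepsilon c$ and $\zeta=\varepsilon^3$.
> 2. For $s=1,\dots,T$, let $q^s$ be the Euclidean projection of $\theta\sum_{r<s}v^r$ onto $Q$, and apply Theorem 3.3 to $q^s$ to get $y^s$ and $v^s$.
> 3. Return $\varepsilon z+(1-\varepsilon)y^s$ for the index $s$ with the largest estimated $\Phi(y^s)$.

*Proof of Theorem 1.1.* Every point of $Q$ is a valid input for Theorem 3.3. Let $o^*$ maximize $F$ over $P$, and let $o=(1-\varepsilon)o^*+\varepsilon c\in Q$. Two applications of Lemma 2.1 give $V\Phi(o)\ge(1-\varepsilon)^4\mathrm{OPT}$.

The regret bound for lazy gradient ascent [S12], which holds for every sequence $v^s$, is
$$\sum_{s=1}^T\langle v^s,o-q^s\rangle\le\frac n{2\theta}+\theta\sum_{s=1}^T\|v^s\|_2^2 .$$
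For a polynomially small $\theta$ and a polynomially large $T$, this is at most $\zeta T$. It suffices to compute points of $Q$ within an inverse-polynomial distance of the projections, which adds at most another $\zeta T$. Thus, some $s$ has $\Phi(y^s)\ge\gamma(P)\Phi(o)-3\zeta$. Multiplying by $V=O(\varepsilon^{-2})\cdot\mathrm{OPT}$ completes the proof, since the constant test shows that $\gamma(P)\le1$. ∎

## 4 Aided Template Fitting

In this section we prove Theorem 3.3. Let $\eta=\zeta/32$, and assume $\eta$ and $\beta$ are small rational numbers. We first build a finite table of templates that depends only on $\eta$ and $\beta$. We then show that fitting a template into $P$ yields a comparison inequality. Finally, we show that some template of ratio nearly $\gamma(P)$ always fits.

### 4.1 Templates

A *level* is an integer $L\ge1$. With it we associate
$$\delta=\frac{\eta\beta}{2L},\qquad B=\frac3{\beta\delta}.$$
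A *shape* consists of $k$ *heavy types* and $\ell$ *light types*. Each heavy type $i$ has a density $p_i\in[0,1)$, which is a multiple of $\eta\delta$, and two variables $x_i^+,x_i^-\in[0,1]$. When $p_i=0$, we omit $x_i^+$ and all terms and conditions involving it.

A light type $j$ represents elements with a tiny $q_u$. It has one variable $t_j\in[0,\Lambda]$, measured in units of $q_u$, where $\Lambda$ is specified below. We write $x=(x^+,x^-,t)$ and $e=(\mathbf 1,\mathbf 0,\mathbf 0)$. A *diagonal* point $(w,w,t)$ is identified with $z=(w,t)$. Let $\mathcal Z=[0,1]^k\times[0,L/\eta]^\ell$.

A *model* is a continuous function $G(S,x)$, where $S\subseteq[\ell]$ lists the light types whose marked elements are selected. Writing $A=G(\varnothing,\cdot)$ and $M=G-A$, we require the following.

- **(M1)** $G$ is submodular in $(S,x)$, concave in each coordinate of $x$, and non-decreasing in $S$.
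- **(M2)** $A$ is $C^1$, non-negative and non-decreasing in $t$, and $\sum_j\partial_{t_j}A(\mathbf 0)\le2$.
- **(M3)** $A$ and its partial derivatives are at most $B(1+|t|)$ in absolute value, and $M\le2B\Lambda$.

The models form a convex set containing $0$. Let $\mathrm{val}(G)=G([\ell],e)$. The heavy and light *imbalances* of $G$ at a diagonal point $z$ are the linear functionals
$$\pm\big((1-p_i)\partial_{x_i^+}A(z)-p_i\partial_{x_i^-}A(z)\big)\qquad\text{and}\qquad M(\{j\},z)-\partial_{t_j}A(z).$$

The next lemma, proved in Appendix A, lets us turn a nearly balanced model into a test, however small the relevant values $q_u$ are.

**Lemma 4.1.** *For every level and shape there are $\Lambda\ge L/\eta$, $\kappa>0$ and a finite set $W$ of rational diagonal points with the following property. Suppose all imbalances of a model $G$ at points of $W$ are at most $\kappa$. Then there are $\delta_G\in(0,\frac12]$ and bounded, non-negative, smooth DR functions $H(a,x^+,x^-,t)$ and $D(x^+,x^-,t)$, defined for $a\in[0,1]^\ell$ and all $t\ge0$, such that:*

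1. *$H(a,x^+,x^-,t)=D(x^+,x^-,t+a)$ near every point with $x^+=x^-$ and $a\le2\delta_Gt$.*
2. *The heavy imbalances of $D$ vanish at all diagonal points, $D$ is non-decreasing in $t$, and $\sum_j\partial_{t_j}D(\mathbf 0)\le3$.*
3. *$H(\mathbf 1,e)\ge\mathrm{val}(G)-\eta$, and $D\le A+\eta$ on $\mathcal Z$.*

The number of types is controlled by the following regularity lemma. Its proof is an energy increment argument in the spirit of [AFKS00]. It is important that the conclusion holds for *every* variable.

**Lemma 4.2.** *For every $k_0$ and $\xi>0$ there is an integer $K$ with the following property. Let $(X_u)$ be finitely many $[0,1]$-valued random variables, colored with at most $k_0$ colors. Then there are finite partitions $\mathcal G_0,\dots,\mathcal G_{T-1}$ of the sample space, a partition of the variables into at most $K$ monochromatic types, and random variables $Z_{\tau,i}$ such that:*

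1. *Each $Z_{\tau,i}$ is an average of $K$ of the variables, repetitions allowed, all having the color of type $i$.*
2. *Every $X_u$ of type $i$ satisfies $\frac1T\sum_{\tau<T}\mathbb E\big|Z_{\tau,i}-\mathbb E[X_u\mid\mathcal G_\tau]\big|\le\xi$.*

*Proof.* Fix a small $\theta>0$. Let $\mathcal G_0$ be trivial, and let $\Pi_\tau$ denote conditional expectation given $\mathcal G_\tau$. Given $\mathcal G_\tau$, group the variables by their color and by the function $\Pi_\tau X_u$ rounded down to multiples of $\theta$.

For each group $C$, choose a convex combination $X_C$ of its members whose residual $r_C=X_C-\Pi_\tau X_C$ has the smallest $L^2$ norm. Obtain $\mathcal G_{\tau+1}$ by refining $\mathcal G_\tau$ according to the rounded values of all the $r_C$. Then $|r_C-\Pi_{\tau+1}r_C|\le\theta$. For every member $X_u$ of $C$, the minimality of $r_C$ gives
$$\|r_C\|_2^2\le\langle X_u-\Pi_\tau X_u,\,r_C\rangle\le\|\Pi_{\tau+1}X_u-\Pi_\tau X_u\|_2+\theta .$$
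The increments on the right are orthogonal, so their squared norms sum to at most $1$. Thus, along the groups containing a fixed $X_u$, the average of $\|r_C\|_2^2$ over $\tau<T$ is at most $T^{-1/2}+\theta$.

Sampling $K$ members of $C$ according to the coefficients of $X_C$ shows that some average $Z_C$ of $K$ members has $\|Z_C-X_C\|_2\le K^{-1/2}$. Define the type of a variable to be its sequence of $T$ groups, and let $Z_{\tau,i}=Z_C$ for the group $C$ of type $i$ at time $\tau$. Since $|\Pi_\tau X_C-\Pi_\tau X_u|\le\theta$, the error in part 2 is at most $K^{-1/2}+\theta+(T^{-1/2}+\theta)^{1/2}$. The number of types is bounded in terms of $k_0$, $\theta$ and $T$. It remains to choose $\theta$ small, $T$ large, and then $K$ large. ∎

For a level $L$, let $K$ be given by Lemma 4.2 with $\lceil1/(\eta\delta)\rceil+1$ colors and $\xi=\eta^2\delta/L$. For each shape with $k,\ell\le K$, fix a finite family of finitely supported rational distributions on $\mathcal Z$. By compactness, we may choose it so that every $\mathcal Z$-valued random vector $Z$ can be coupled with some $Z'$, whose distribution is in the family, satisfying
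$$\mathbb E|Z-Z'|\le\frac{\eta\delta}{2B(1+\ell L/\eta)}. \tag{3}$$

A *template* consists of a level, such a shape, a distribution $Z'$ from its family, and a *ratio* $\alpha\in[0,1]$ that is a multiple of $\eta$. It is *refuted* if some model with all imbalances at most $\kappa$ on $W$ satisfies
$$\alpha\cdot\mathrm{val}(G)>\mathbb E[A(Z')]+7\eta. \tag{4}$$

**Lemma 4.3.** *Every unrefuted template has rational multipliers $\pi_I\ge0$, indexed by the imbalances $I$ at points of $W$, such that every model satisfies*
$$\alpha\cdot\mathrm{val}(G)\le\mathbb E[A(Z')]+8\eta+\sum_I\pi_I\,I(G).$$

*Proof.* The vectors $\big(\alpha\,\mathrm{val}(G)-\mathbb E[A(Z')],\,(I(G))_I\big)$ form a bounded convex set. It is disjoint from the open set $\{s: s_0>7\eta,\ s_I<\kappa\text{ for all }I\}$. Separation gives non-negative numbers $\pi_0,\pi_I$, not all zero, such that on the first set
$$\pi_0s_0-\sum_I\pi_Is_I\le7\eta\pi_0-\kappa\sum_I\pi_I.$$
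The zero model shows that $\pi_0>0$. Divide by $\pi_0$, and round the multipliers to rational numbers at a cost of at most $\eta$. ∎

It remains to choose the levels. For each refuted template of level $L$, fix one refuting model and its objects from Lemma 4.1. Let $U\ge1$ bound all the resulting functions $D$. Let $\delta'\in(0,\delta)$ be a rational number that is at most every $\delta_G$, and at most $\eta/(2B\Lambda^2)$ for every shape of this level. The *next level* is an integer
$$L^+\ge\max\{1/\delta',\ UK^2/\eta\}.$$
Our table contains the unrefuted templates of $\lceil4/\eta^2\rceil$ successive levels, starting from $L=1$, together with their multipliers. Notice that the intervals $(\delta',\delta)$ of different levels are disjoint.

### 4.2 The Algorithm

To fit a template we solve a linear program. It has a variable point $y(z)\in P$ for each $z$ in the support of $Z'$. It also has weights $\mu_{ui},\mu_{uj}\ge0$ assigning each element $u$ to heavy types $i$ and light types $j$, with total weight at most $1$ per element. We allow $\mu_{ui}>0$ only if $p_i$ equals $q_u$ rounded down to a multiple of $\eta\delta$. We allow $\mu_{uj}>0$ only if $q_u\le\delta'$.

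For $z=(w,t)$, define the linear expressions
$$\hat y_u(z)=\sum_i\mu_{ui}w_i+\sum_j\mu_{uj}q_ut_j,\qquad r_u=\sum_i\mu_{ui}\frac{p_i}{q_u}+\sum_j\mu_{uj},\qquad s=q+\mathbb E[y(Z')].$$
Here $\hat y(z)$ is the point requested by the template, and $y(z)$ is its feasible substitute. The number $r_u\in[0,1]$ is the fraction of $u$ that the template accounts for. Abbreviating $y=y(Z')$ and $\hat y=\hat y(Z')$, the constraints are:

- **(C1)** $\sum_ug_uq_u(1-r_u)\le6\eta$.
- **(C2)** $\sum_ug_u\sum_i\mu_{ui}\le2/\delta$.
- **(C3)** $\mathbb E\langle g,[\hat y-y]_+\rangle\le6\eta$.
- **(C4)** $\mathbb E\langle g,[\hat y-Ls]_+\rangle\le6\eta$.
- **(C5)** $\mathbb E[y_u-\hat y_u]_+\le\delta$ for every $u$.

The positive parts can be expressed using auxiliary variables. We say that the template *fits* if this program is feasible.

> **Algorithm 2: Aided Template Fitting**
> 1. Among the templates in the table that fit, choose one with the largest ratio $\alpha$.
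> 2. Return the point $y(z)$ with the largest estimated value of $\Phi$, and an estimate of the vector $v$ defined in (6) below.

### 4.3 A Fitting Template Yields a Comparison

We need two auxiliary lemmata. The first shows that the substitutes are nearly as good as the requested points.

**Lemma 4.4.** *Every feasible solution of the program satisfies $\mathbb E[\Phi(y)]\ge\mathbb E[\Phi(\hat y)]-13\eta$.*

*Proof.* Let $b=(Ls)\wedge\mathbf 1$, so that $\Phi(b)\le2L$ by (2). On $[0,1+\beta]^N$ define
$$\tilde\Phi(x)=\min\{\Phi(x'):x\wedge b\le x'\le x\}.$$
This is a minimization over a sublattice, so $\tilde\Phi$ is submodular. The minimum of an affine function over $[\min\{x_u,b_u\},x_u]$ is concave in $x_u$, so $\tilde\Phi$ is DR. Moreover, $\tilde\Phi\ge0$ and
$$\Phi(x)-\langle g,[x-b]_+\rangle\le\tilde\Phi(x)\le\Phi(x).$$

Let $d_u=[\tilde\Phi(\mathbf 1)-\tilde\Phi(\mathbf 1+\beta\mathbf 1_u)]_+/\beta$. Within $[0,1]^N$, the slope of $\tilde\Phi$ in coordinate $u$ is at least $-d_u$. Submodularity and non-negativity give $\beta|d|\le\tilde\Phi(\mathbf 1)\le\Phi(b)\le2L$. Both $y$ and $\hat y$ lie in $[0,1]^N$, and therefore,
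$$\begin{aligned}\Phi(y)&\ge\tilde\Phi(y\wedge\hat y)-\langle d,[y-\hat y]_+\rangle\\&\ge\Phi(\hat y)-\langle g,[\hat y-y]_+\rangle-\langle g,[\hat y-Ls]_+\rangle-\langle d,[y-\hat y]_+\rangle .\end{aligned}$$
Take expectations, and use (C3)–(C5) and $\delta|d|\le\eta$. ∎

The second lemma finds a linear term that cancels the damage caused by adding elements. It is a form of Edmonds' duality for submodular minimization [E70].

**Lemma 4.5.** *Given $b\in[0,1]^N$, one can find in polynomial time a vector $d\ge0$ with $|d|\le(\Phi(b)+1)/\beta$ such that $\Phi(b+\Delta)+\langle d,\Delta\rangle\ge\Phi(b)$ whenever $\Delta\ge0$ and $b+\Delta\in[0,1+\beta]^N$.*

*Proof.* Let $\varphi(S)=\Phi(b\vee(1+\beta)\mathbf 1_S)-\Phi(b)$. By multilinearity, it suffices to ensure $\varphi(S)+\beta d(S)\ge0$ for every non-empty $S$.

Estimate $\varphi$ using the same sampled thresholds for all sets. This gives a submodular function $\hat\varphi$ with $\hat\varphi(\varnothing)=0$ that, by a union bound, is everywhere within $\theta=1/(n+1)$ of $\varphi$. The function $\psi(S)=\min_{S'\subseteq S}\hat\varphi(S')$ is submodular, non-increasing and computable in polynomial time.

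Identify $N$ with $[n]$, and set $\beta d_u=\psi([u-1])-\psi([u])+\theta$. By submodularity, $\beta d(S)\ge-\psi(S)+\theta\ge-\varphi(S)$ for $S\ne\varnothing$. Finally, $\beta|d|=-\psi(N)+n\theta\le\Phi(b)+1$. ∎

Given a feasible solution of the program, apply Lemma 4.5 to $b=\hat y(\mathbf 1,\Lambda\mathbf 1)$. This point lies in $[0,1]^N$ because $\Lambda\delta'\le\beta$. By (2) and (C2), $\Phi(b)\le1+2/\delta+\Lambda$. Hence,
$$1+|d|\le2B\Lambda\qquad\text{and}\qquad\Lambda\delta'|d|\le\eta. \tag{5}$$
Associate a vector $v_I$ with each imbalance $I$ at a point $z\in W$. For a heavy type $i$ and a light type $j$, respectively, its coordinates are
$$(v_I)_u=\pm\mu_{ui}\frac{p_i}{q_u}\,\partial_u\Phi(\hat y(z))\qquad\text{and}\qquad(v_I)_u=\mu_{uj}\big(\partial_u\Phi(\hat y(z))+d_u\big).$$
The direction returned by the algorithm is
$$v=\alpha\,g\circ(\mathbf 1-r)+\sum_I\pi_Iv_I. \tag{6}$$

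**Lemma 4.6.** *For every $o\in P$, $\ \alpha\Phi(o)\le\mathbb E[\Phi(y)]+\langle v,o-q\rangle+28\eta$.*

*Proof.* We build a model from $\Phi$ and $o$. Let $o_{ui}=o_up_i/q_u$, which lies in $[0,1]$ whenever $\mu_{ui}>0$. Define
$$h_u(x)=\sum_i\mu_{ui}\big(o_{ui}x_i^++(1-o_{ui})x_i^-\big),\qquad l_u(S,x)=\sum_j\mu_{uj}q_ut_j+o_u\sum_{j\in S}\mu_{uj},$$
$$\hat G(S,x)=\Phi\big(h(x)+l(S,x)\big)+\langle d,l(S,x)\rangle,\qquad G(S,x)=\min_{S'\supseteq S}\hat G(S',x).$$
The argument of $\Phi$ lies in $[0,1+\beta]^N$. The function $\hat G$ is submodular and coordinate-wise concave, so $G$ satisfies (M1).

Since $h(x)+l(\varnothing,x)\le b$, Lemma 4.5 and the DR property give $\hat G(S,x)\ge\hat G(\varnothing,x)$. Hence, $A=\hat G(\varnothing,\cdot)$. They also give $\nabla\Phi\ge-d$ below $b$, so $A$ is non-decreasing in $t$. In addition, $\sum_j\partial_{t_j}A(\mathbf 0)\le\langle g,q\rangle+\delta'|d|\le2$. This proves (M2).

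For (M3), Constraint (C2) gives $A\le1+2/\delta+2|t|$, and it bounds the heavy partial derivatives from above by $2/\delta$. Lemma 2.1 bounds them from below by $-A/\beta$. The light partial derivatives lie in $[0,2]$. Finally, $M\le\langle g+d,o\rangle\le2B\Lambda$. Thus, $G$ is a model.

At a diagonal point $z$ we have $h(z)+l(\varnothing,z)=\hat y(z)$, which does not depend on $o$. Since
$$(1-p_i)o_{ui}-p_i(1-o_{ui})=\frac{p_i}{q_u}(o_u-q_u),$$
each heavy imbalance equals $\langle v_I,o-q\rangle$. For a light imbalance, concavity gives $M(\{j\},z)\le\langle v_I,o\rangle$, while $\partial_{t_j}A(z)=\langle v_I,q\rangle$. Therefore, $I(G)\le\langle v_I,o-q\rangle$ in all cases.

By (2) and (C1),
$$\mathrm{val}(G)\ge\Phi(r\circ o)\ge\Phi(o)-\langle g\circ(\mathbf 1-r),\,o-q\rangle-6\eta.$$
By (5), $A(z)\le\Phi(\hat y(z))+\eta$. Substituting these bounds into Lemma 4.3, and applying Lemma 4.4, completes the proof. ∎

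### 4.4 A Good Template Always Fits

**Lemma 4.7.** *The table contains a template that fits and has ratio $\alpha\ge\gamma(P)-2\eta$.*

*Proof.* The $q$-tests with $J(\mathbf 1,\mathbf 0)=1$ form a convex set, and $P$ is compact. By the minimax theorem, there is a random vector $Y\in P$ such that
$$\mathbb E[J(Y,Y)]\ge\gamma(P)\,J(\mathbf 1,\mathbf 0)\qquad\text{for every }q\text{-test }J. \tag{7}$$
Let $s=q+\mathbb E[Y]$. By (2), $\langle g,s\rangle\le2$.

**Choosing the level.** For a level $L$, let
$$m_u=\mathbb E\big[\min\{Y_u,L^+s_u\}-\min\{Y_u,Ls_u\}\big].$$
The sum of $m_u$ over all levels is at most $s_u$, and $s_u\in(\delta',\delta)$ for at most one level. Hence, one of our $\lceil4/\eta^2\rceil$ levels satisfies
$$\sum_ug_um_u+\sum_{u:\ \delta'<s_u<\delta}g_us_u\le\eta^2. \tag{8}$$
Fix this level. Call $u$ *heavy* if $s_u\ge\delta$. Call it *light* if $s_u\le\delta'$, $q_u\ge\eta s_u$ and $m_u\le\eta q_u$. All other elements are *dropped*.

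**Choosing the template.** For a heavy $u$, let $X_u=Y_u$, and color it by the rounded value of $q_u$. For a light $u$, let $X_u=\min\{Y_u,Ls_u\}/q_u\in[0,L/\eta]$, and give all light elements one additional color. Apply Lemma 4.2 to these variables scaled by $\eta/L$, and then undo the scaling. The resulting types form a shape.

Let $\tau$ be a uniformly random time, independent of $Y$. Let $Z\in\mathcal Z$ be the vector of the variables $Z_{\tau,i}$, and let $Y'=\mathbb E[Y\mid\mathcal G_\tau]$. By convexity, $Y'\in P$. Couple $Z$ with a vector $Z'$ satisfying (3). Let $\alpha$ be the largest multiple of $\eta$ not exceeding $(1-\eta)\gamma(P)$. This defines a template with $\alpha\ge\gamma(P)-2\eta$.

**The template fits.** Assign each heavy or light element to its type with weight $1$, and let $y(z)=\mathbb E[Y'\mid Z'=z]\in P$. The vector $s$ of the program then agrees with the one above.

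Constraint (C2) holds because heavy elements have $s_u\ge\delta$. In (C1), rounding the heavy elements costs at most $\eta\delta\cdot2/\delta=2\eta$. By (8), the three possible reasons for dropping an element cost at most $\eta^2$, $2\eta$ and $\eta$, respectively. So (C1) holds as well.

By Jensen's inequality, it suffices to verify (C3) and (C5) with $Y'$ in place of $y$. Let $\bar Y_u$ equal $Y_u'$ for heavy $u$, $\mathbb E[\min\{Y_u,Ls_u\}\mid\mathcal G_\tau]$ for light $u$, and $0$ for dropped $u$. By Lemma 4.2 and (3), $\mathbb E|\hat y_u-\bar Y_u|$ is at most $2\eta\delta$ for heavy $u$, and at most $2\eta\delta q_u$ otherwise. In every case it is at most $2\eta s_u$.

- Since $\bar Y\le Y'$, the left side of (C3) is at most $4\eta$.
- We have $\mathbb E[\bar Y_u-Ls_u]_+\le m_u$. For heavy $u$ this uses $L^+s_u\ge1$. So (8) gives (C4).
- The left side of (C5) is at most $2\eta\delta\le\delta$ for heavy $u$, and at most $s_u<\delta$ otherwise.

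**The template is unrefuted.** Suppose it is refuted, and take the model $G$ and the functions $H,D$ that were fixed for it. By (3) and (M3), $\mathbb E[A(Z)]\le\mathbb E[A(Z')]+\eta$. Inequality (4) and Lemma 4.1 then give
$$\alpha H(\mathbf 1,e)>\mathbb E[D(Z)]+4\eta. \tag{9}$$
Fix a value of $\tau$ conditioned on which (9) still holds. Each type now has a list of $K$ representatives, whose variables $X_u$ average to its coordinate of $Z$. Write $\operatorname{avg}_i$ for the average over the representatives $u$ of type $i$. For $x^+,x^-\in[0,1]^N$, define $J(x^+,x^-)=H(a,\bar x^+,\bar x^-,t)$, where
$$\bar x_i^+=\operatorname{avg}_ix_u^+,\qquad\bar x_i^-=\operatorname{avg}_i\frac{(q_u-p_i)x_u^++(1-q_u)x_u^-}{1-p_i},$$
$$a_j=\operatorname{avg}_jx_u^+,\qquad t_j=\operatorname{avg}_j\frac{(1-q_u)x_u^-}{q_u}.$$
All coefficients are non-negative, so $J$ is smooth, non-negative and DR.

We check that $J$ satisfies (1). If $x^+=x^-$, then $\bar x^+=\bar x^-$ and $a\le2\delta't$. Thus, $J=D(\bar x^+,\bar x^-,t+a)$ nearby. Consider moving $(x_u^+,x_u^-)$ in the direction $(1-q_u,-q_u)$. This leaves $t+a$ unchanged, and it moves each pair $(\bar x_i^+,\bar x_i^-)$ along a multiple of $(1-p_i,-p_i)$. The derivative of $D$ in these directions is zero. Hence, $J$ is a $q$-test.

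At $(\mathbf 1,\mathbf 0)$, the argument of $H$ differs from $(\mathbf 1,e)$ only in the coordinates $\bar x_i^-$, which are at most $\eta\delta/\beta\le\eta$. By Lemma 2.1, $J(\mathbf 1,\mathbf 0)\ge(1-\eta)H(\mathbf 1,e)$.

On the other hand, $J(Y,Y)$ is obtained from $D(Z)$ by removing the truncation of the light representatives. By Markov's inequality, the probability that one of them has $Y_u>L^+s_u$ is at most $K^2/L^+\le\eta/U$. This event contributes at most $\eta$ to $\mathbb E[J(Y,Y)]$. Outside it, the expected increase of each light coordinate is at most $\operatorname{avg}_j(m_u/q_u)\le\eta$. By part 2 of Lemma 4.1, these increases contribute at most $3\eta$. Therefore,
$$\mathbb E[J(Y,Y)]\le\mathbb E[D(Z)]+4\eta<\alpha H(\mathbf 1,e)\le\gamma(P)\,J(\mathbf 1,\mathbf 0),$$
which contradicts (7). ∎

*Proof of Theorem 3.3.* Algorithm 2 solves a constant number of linear programs of polynomial size, and $v$ is polynomially bounded. Since $\Phi\le1$ on $P$, Lemmata 4.6 and 4.7 give the required inequality with error $30\eta$. Estimating the values $\Phi(y(z))$ and the vector $v$ adds at most $2\eta$. ∎

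## References

- [AD26] V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
- [AFKS00] N. Alon, E. Fischer, M. Krivelevich and M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 2000.
- [AL26] V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.
- [BF16] N. Buchbinder and M. Feldman. Constrained submodular maximization via a non-symmetric technique. arXiv:1611.03253.
- [BF24] N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*, 2024.
- [BFNS12] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *FOCS*, 2012.
- [BFNS14] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. *SODA*, 2014.
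- [CCPV11] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- [CGLSZ] S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
- [CVZ14] C. Chekuri, J. Vondrák and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 2014.
- [E70] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- [EN16] A. Ene and H. L. Nguyen. Constrained submodular maximization: Beyond 1/e. *FOCS*, 2016.
- [FK26] M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.
- [FMV11] U. Feige, V. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.
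- [FNS11] M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. *FOCS*, 2011.
- [GLS88] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- [GV11] S. Oveis Gharan and J. Vondrák. Submodular maximization by simulated annealing. *SODA*, 2011.
- [MF23] L. Mualem and M. Feldman. Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. *AISTATS*, 2023.
- [R08] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
- [RS09] P. Raghavendra and D. Steurer. How to round any CSP. *FOCS*, 2009.
- [S12] S. Shalev-Shwartz. Online learning and online convex optimization. *Found. Trends Mach. Learn.*, 2012.
- [T78] D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 1978.
- [V13] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

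## A Proof of Lemma 4.1

We choose four parameters, each depending on the previous ones: a small $\rho$, a large integer $R\ge L/\eta$, a small $\kappa$ whose inverse is an integer, and a small $\sigma$. Only $\sigma$ may depend on $G$. Set $\Lambda=5R(\ell+2)$, and let $W$ be the grid of mesh $\kappa$ in $[0,1]^k\times[0,\Lambda]^\ell$. Below, $o(1)$ denotes a quantity that tends to zero with $\kappa$, uniformly in $G$, when $\rho$ and $R$ are fixed.

**Step 1: From the grid to the whole diagonal.** By (M1), $M$ is non-negative and non-increasing in $x$. Each imbalance, as a function of $z$, is therefore a difference of two bounded non-increasing functions. The oscillations of a monotone function over the grid cells telescope along chains of cells in the direction $\mathbf 1$. Hence, the positive part of each imbalance has integral $o(1)$ over the diagonal. Since $\mathbf 0\in W$, we also have
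$$0\le M(S,x)\le\sum_jM(\{j\},\mathbf 0)\le2+\ell\kappa\le3.$$

We may assume $G$ is smooth in $x$. Indeed, replace it by $\mathbb E[G(S,(1-\theta)x+\theta\xi)]$, where $\xi$ has a smooth density supported inside the box. This preserves (M1) and (M2), and it preserves (M3) with $2B$ in place of $B$. As $\theta\to0$, the new $G$ converges uniformly and the new $A$ converges in $C^1$.

**Step 2: Averaging along the diagonal.** Let $\xi_0$, $\xi_i$ and $\xi'_j$ be independent variables with a fixed smooth density supported inside $(0,1)$. Consider the random substitution
$$x_i^\pm\mapsto(1-\rho)x_i^\pm+\rho\xi_i,\qquad t_j\mapsto t_j+\rho\xi_0|t|+\rho\xi_j'.$$
For $t\in[0,5R]^\ell$, let $G_1=A_1+M_1$ be the expectation of $G$ under this substitution. It satisfies (M1), and $A_1$ is non-negative and non-decreasing in $t$. We record four further properties.

(a) We have $\mathrm{val}(G_1)\ge\mathrm{val}(G)-O(\rho)$ by Lemma 2.1, and $A_1\le A+O(\rho)$ on $\mathcal Z$ by (M3). Also, $\sum_j\partial_{t_j}A_1(\mathbf 0)\le2+O(\rho)$. The implied constants do not depend on $R$, since $\mathrm{val}(G)\le2B+3$.

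(b) The light imbalances of $G_1$ are at most $o(1)$ on the entire diagonal. This is because $\partial_{t_j}A_1$ is at least the expectation of $\partial_{t_j}A$ at the substituted point, and this point has a bounded density on the diagonal.

(c) The heavy imbalance $I_i(w,t)=\big((1-p_i)\partial_{x_i^+}A_1-p_i\partial_{x_i^-}A_1\big)(w,w,t)$ has $C^2$ norm $o(1)$. This is because it is obtained by integrating the corresponding imbalance of $G$ against a smooth kernel.

(d) There is a constant $C$, depending only on $\rho$, such that $|\partial_{x_i^\pm}M_1|\le C$ and $|t|\cdot|\partial_{t_j}M_1|\le C$. To see this, integrate by parts in $\xi_i$ and in $\xi_0$, using $0\le M\le3$. This bounds the expectations of $\rho(\partial_{x_i^+}M+\partial_{x_i^-}M)$ and $\rho|t|\sum_j\partial_{t_j}M$. All the derivatives in these sums have the same sign.

**Step 3: Exact balance and a cutoff.** Let $w_i=p_ix_i^++(1-p_i)x_i^-$, and define
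$$\Psi=\sqrt{1+|t|}+(1+|t|)(k+1-|w|)+k^2-|w|^2,$$
$$A_2=A_1+\rho\Psi-\sum_i(x_i^+-x_i^-)\,I_i(w,t).$$
The operator $(1-p_i)\partial_{x_i^+}-p_i\partial_{x_i^-}$ annihilates $w$ and maps $x_i^+-x_i^-$ to $1$. Thus, the heavy imbalances of $A_2$ vanish on the diagonal. Since $\Psi\ge1$ and $\partial_{t_j}\Psi\ge1$, property (c) gives $A_2\ge A_1$ and $\partial_{t_j}A_2\ge\partial_{t_j}A_1+3\rho/4$.

Extend $M_1$ multilinearly from sets $S$ to vectors $a\in[0,1]^\ell$. Let $\lambda$ be a smooth non-increasing function that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Set
$$M_2(a,x)=\lambda(|t|/R)\,M_1(a,x),\qquad m_j=\partial_{a_j}M_2.$$
Each $m_j$ is non-negative and non-increasing in all variables. By (b),
$$m_j(\mathbf 0,x)\le\partial_{t_j}A_2(x)-\rho/2\qquad\text{whenever }x\text{ is diagonal or }|t|\ge R. \tag{10}$$

We claim that all second derivatives of $A_2+M_2$ with respect to $x$ are strictly negative. If the factor $\lambda$ were constant, then $A_1+M_2$ would be a convex combination of DR functions of $x$. The derivatives of $\lambda$ contribute only when $R/2\le|t|\le R$. By (d), they contribute $O(C/R)$ to the derivatives involving one heavy and one light variable, and $O((C+1)/R^2)$ to those involving two light variables.

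In this region, $\rho\Psi$ contributes $-\Omega(\rho)$ and $-\Omega(\rho R^{-3/2})$, respectively. These terms dominate when $R$ is large. All second derivatives of $\Psi$ are strictly negative on the whole domain, and the last term of $A_2$ contributes only $o(1)$. This proves the claim. Taking $a=\mathbf 0$ shows that it also holds for $A_2$ alone.

**Step 4: Hiding the light marks.** We now make a small amount of $a_j$ act exactly like $t_j$. Let $\psi$ be a smooth, concave, non-decreasing function with $\psi(s)=s$ for $s\le\sigma/2$ and $\psi\le\sigma$. We apply it to vectors coordinate-wise. Let $\omega$ be a smooth function that vanishes on $(-\infty,-\rho/8]$ and satisfies $0\le\omega'\le1$ and $\omega(s)\ge s$. For $|t|\le2R$, define
$$\Theta_j(x)=\omega\Big(m_j(\mathbf 0,x)+\tfrac\rho4\exp(-|x|)-\partial_{t_j}A_2(x)\Big),$$
$$H(a,x)=A_2\big(x^+,x^-,t+\psi(a)\big)+M_2\big(a-\psi(a),x\big)+\sum_j\psi(a_j)\,\Theta_j(x).$$
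All the terms are non-negative. By (10), $\Theta_j$ vanishes near the diagonal and for $|t|\ge R$.

We verify that $H$ is DR. Its second derivatives in $x$ are within $O(\sigma)$ of those of $A_2+M_2$ at $(a-\psi(a),x)$, so they are negative for small $\sigma$. For the remaining derivatives, write
$$\partial_{a_j}H=\psi'(a_j)\,\Gamma_j+(1-\psi'(a_j))\,m_j\big(a-\psi(a),x\big),$$
where $\Gamma_j=\partial_{t_j}A_2(x^+,x^-,t+\psi(a))+\Theta_j(x)$.

At $a=\mathbf 0$, the function $\Gamma_j$ is strictly larger than $m_j(\mathbf 0,x)$. Its gradient in $x$ there is a convex combination of the gradients of $\partial_{t_j}A_2$ and $m_j(\mathbf 0,x)+\frac\rho4\exp(-|x|)$, so it is strictly negative. By compactness, both properties hold for all $a$ when $\sigma$ is small. Furthermore, $\Gamma_j$ is non-increasing in $a$.

Thus, $\partial_{a_j}H$ is a convex combination of two non-increasing functions, and its weight on the larger one is non-increasing. It is therefore non-increasing in all variables, as required.

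**Step 5: Extension to all $t\ge0$.** Let $\varphi$ be a smooth, concave, non-decreasing function that is the identity on $[0,3R]$ and constant on $[5R,\infty)$. Define
$$D(x^+,x^-,t)=A_2(x^+,x^-,\varphi(t)).$$
This function is bounded, and it is DR because $A_2$ is DR and increasing in $t$. For $|t|>R$, define $H(a,x)=D(x^+,x^-,t+\psi(a))$. This is also DR, and it agrees with Step 4 on $R<|t|\le2R$.

Part 2 of the lemma follows from Step 3 and (a). So does part 3: on $\mathcal Z$ we have $D=A_1+\rho\Psi$, and $H(\mathbf 1,e)\ge\mathrm{val}(G_1)-O(\sigma)$.

For part 1, set $\delta_G=\sigma/(30R)$, and consider a point with $x^+=x^-$ and $a\le2\delta_Gt$. If every $t_j$ is at most $6R$, then every $a_j$ is below $\sigma/2$. Near this point, $\psi(a)=a$ and the terms involving $M_2$ and $\Theta_j$ vanish, which gives the claim.

Otherwise $|t|>R$, so $H=D(x^+,x^-,t+\psi(a))$ nearby. In each coordinate with $t_j\le6R$ we have $\psi(a_j)=a_j$, and in each other coordinate $D$ is locally constant. The claim follows again. ∎

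## B Proof of Theorem 1.2

Let $\theta$ be much smaller than $\varepsilon$. Choose $q\in P\cap(0,1)^N$ and a $q$-test $J$ with $J(\mathbf 1,\mathbf 0)=1$ and $J(y,y)\le\gamma(P)+\theta$ for all $y\in P$.

**Smoothing.** Write
$$w=q\circ x^++(\mathbf 1-q)\circ x^-,\qquad r=\|x^+-x^-\|_2,\qquad\Delta=J(x^+,x^-)-J(w,w).$$
By (1), both $\Delta$ and its gradient vanish when $r=0$. Hence, $\Delta=O(r^2)$ and $\nabla\Delta=O(r)$. Let $\lambda$ be a smooth non-decreasing function that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For a small $\rho>0$, define
$$D(w)=J(w,w)+\theta\big(1-|w|^2/n^2\big),\qquad J^*=D(w)+\lambda(\rho\ln r)\,\Delta .$$

The function $J^*$ is a pointwise convex combination of $J(w,w)$ and $J(x^+,x^-)$, plus the non-negative quadratic term. So it is non-negative. Differentiating $\lambda$ contributes $O(\rho)$ to its second derivatives, whereas the quadratic term contributes a negative constant to each of them. Thus, $J^*$ is DR for small $\rho$. Moreover, $J^*(\mathbf 1,\mathbf 0)\ge1$, and $J^*=D(w)$ whenever $r\le r_0=e^{-1/\rho}$.

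**The instances.** By continuity, we can choose $\xi\in(0,\theta)$ such that $D((1-\xi)y)\le\gamma(P)+3\theta$ on $P$. Let $q'\in P$ be a rational point sufficiently close to $q$. For infinitely many $m$, it is the average of $m$ vectors of $\{0,1\}^N$. If $P$ has $0/1$ vertices, we take these vectors to be vertices of $P$.

Put the $m$ vectors in a uniformly random order. This defines a set $O\subseteq N\times[m]$ that is feasible in the sense required by the theorem. Writing $S_u$ for the part of a set $S$ in the block of $u$, let $f_O(S)=J^*(x^+,x^-)$, where
$$x_u^+=\frac{(1-\xi)\,|S_u\cap O|}{q_um},\qquad x_u^-=\frac{(1-\xi)\,|S_u\setminus O|}{(1-q_u)m}.$$
For $q'$ close enough to $q$, these numbers lie in $[0,1]$, and Lemma 2.1 gives $f_O(O)\ge1-2\theta$. The function $f_O$ is non-negative and submodular.

**Indistinguishability.** We have $w_u=(1-\xi)|S_u|/m$, so $f_0(S)=D(w)$ does not depend on $O$. Each $O_u$ is a uniformly random subset of its block of size $q_u'm$. For $q'$ close enough to $q$, Hoeffding's inequality for sampling without replacement shows that every fixed $S$ has $r\le r_0$, and hence $f_O(S)=f_0(S)$, except with probability $e^{-\Omega(m)}$.

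Fix the random bits of the algorithm and run it on $f_0$. Its queries, its output $x$ and a sample $R(x)$ are all independent of $O$. For a small enough $c$, a union bound shows that $f_O$ and $f_0$ agree on all these sets with probability $1-o(1)$. On this event, the run on $f_O$ is identical.

The block averages of $R(x)$ concentrate around a point of $P$, and $J^*$ is bounded independently of $m$. Therefore, the expected value of the output on $f_O$ is at most $\gamma(P)+3\theta+o(1)$. This is an average over $O$, so the same bound holds for some fixed $O$. Since $f_O(O)\ge1-2\theta$, the theorem follows. ∎
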